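# CONVERGENCE OF NONLINEAR CONJUGATE GRADIENT METHODS UNDER A SIMPLIFIED ARMIJO-TYPE LINE SEARCH: A CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai (2001) proved that the Fletcher-Reeves and Polak-Ribière-Polyak methods converge under a backtracking line search that tests only function values, and left the case of other methods open. We settle this question for the three-parameter family of Dai and Yuan, with arbitrary constant real parameters. For functions of two or more variables that are bounded below and have a Lipschitz gradient, the members that always give $\liminf\|g_k\|=0$ are exactly those on one line and one segment of the parameter space. The Dai-Yuan method is among them, whereas the Hestenes-Stiefel, conjugate descent and Liu-Storey methods can converge to a nonstationary point. In the interior of the segment, which contains the Polak-Ribière-Polyak method, a uniformly continuous gradient is enough for convergence, and a Lipschitz gradient gives an $O(\epsilon^{-2})$ iteration bound whose exponent is sharp.

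*Key words:* Unconstrained optimization, Conjugate gradient, Armijo-type line search, Global convergence, Iteration complexity, Counterexample.

## 1. Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$
for a smooth function $f$ with gradient $g$, and with the conjugate gradient iteration
$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$
$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.3}$$
The norm is Euclidean, and we write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $p_k=-g_k^Td_k$. The classical choices of $\beta_k$ (see the survey [13]) belong to the family
$$\beta_k=\frac{\|g_k\|^2-a\,g_k^Tg_{k-1}}{(1-b)\|g_{k-1}\|^2+b\,p_{k-1}+c\,g_k^Td_{k-1}}, \tag{1.4}$$
as follows.

| Method | $(a,b,c)$ | Method | $(a,b,c)$ |
|---|---|---|---|
| Fletcher-Reeves (FR) | $(0,0,0)$ | Polak-Ribière-Polyak (PRP) | $(1,0,0)$ |
| Dai-Yuan (DY) | $(0,1,1)$ | Hestenes-Stiefel (HS) | $(1,1,1)$ |
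| Conjugate descent (CD) | $(0,1,0)$ | Liu-Storey (LS) | $(1,1,0)$ |

Up to a linear change of parameters, this is the family of Dai and Yuan [7], who take $0\le a\le1$ and $0\le c\le b\le 1$. We allow any real constants $a,b,c$, and we set $\beta_k=0$ if the denominator vanishes. A method is said to converge if it reaches a stationary point or gives
$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.5}$$

Convergence depends strongly on the line search. Powell [17] showed that the PRP method can cycle with exact line searches. Grippo and Lucidi [12] obtained $\lim\|g_k\|=0$ for this method by a backtracking search that also tests the next direction. Dai [2] removed that test. His search, called line search (A) below, asks only for a decrease of $\delta\|s_k\|^2$ and permits negative stepsizes. He proved (1.5) for the FR and PRP methods when $f$ is bounded below and $g$ is Lipschitz continuous [2, Theorems 3.3 and 3.4], and he asked whether other methods behave in the same way.

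The other results known to us use different line searches or different directions. The FR, PRP and CD methods are treated with other Armijo-type searches in [3], and the PRP method with an approximate descent search in [19]. Wolfe searches are used for the DY method in [6], for the line $a=0$, $b=c$ in [8], and for vector problems in [14]. Nonconvex complexity bounds are given for restarted or redesigned methods in [1, 16], and rates for strongly convex functions with exact searches in [9]. On the negative side, the CD method can fail under the strong Wolfe conditions [5], and Diao [10] has made the HS method fail for all Wolfe constants. The examples of [10, 17] say nothing about line search (A), because their steps do not tend to zero.

In this paper we answer Dai's question for the whole family (1.4). For $n\ge2$, a member converges under line search (A) for every function that is bounded below and has a Lipschitz gradient if and only if
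$$a=0,\ b=c\qquad\text{or}\qquad b=c=0,\ 0\le a\le2 \tag{1.6}$$
(Theorem 3.5). Thus the convergence theorems of [2] extend from two points to a line and a segment, and to no other member of the family.

For $b=c=0$ and $0<a<2$, and in particular for the PRP method, we also strengthen the result of [2] in two ways. Uniform continuity of $g$ suffices for (1.5), and Lipschitz continuity gives $\min_{k\le N}\|g_k\|=o(N^{-1/2})$ (Theorem 3.3). Theorem 3.6 shows that the exponent $1/2$ is sharp, and that for the PRP method the lower limit in (1.5) cannot be replaced by a limit.

## 2. Preliminaries

Throughout, $f$ is continuous on $\mathbb R^n$ and continuously differentiable near $\mathcal L=\{x: f(x)\le f(x_1)\}$. We suppose that $g_k\ne0$ for all $k$, since otherwise the method stops.

**Assumption 2.1.** *(i) $\Delta=f(x_1)-\inf f$ is finite. (ii) There is a constant $L$ such that $\|g(x)-g(\tilde x)\|\le L\|x-\tilde x\|$ for all $x,\tilde x\in\mathcal L$.*

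The following line search is that of [2]. Its constants $\lambda\in(0,1)$ and $\delta>0$ are arbitrary and fixed.

**Line Search (A).** *Take $\alpha_k=\operatorname{sign}(p_k)\lambda^m$, where $m$ is the first of the integers $0,1,2,\dots$ for which*
$$f(x_k+\alpha_kd_k)\le f_k-\delta\alpha_k^2\|d_k\|^2. \tag{2.1}$$

The search terminates, and $\alpha_k=0$ if $p_k=0$. Let $\omega(t)$ be the supremum of $\|g(x)-g(\tilde x)\|$ over $x,\tilde x\in\mathcal L$ with $\|x-\tilde x\|\le t$. Define
$$\mu_k=\max\Big\{\|y_k\|,\ \frac{|p_k|}{\max\{\|g_k\|,\|d_k\|\}}\Big\}. \tag{2.2}$$
The next lemma is a variant of [2, Lemma 2.2].

**Lemma 2.2.** *Let Assumption 2.1(i) hold, and consider (1.2) with arbitrary directions and line search (A). If $g$ is uniformly continuous on $\mathcal L$, then $\mu_k\to0$. If Assumption 2.1(ii) holds, then*
$$\sum_{k\ge1}\mu_k^2\le K^2\Delta/\delta,\qquad K=1+(L+\delta)/\lambda. \tag{2.3}$$

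*Proof.* By (2.1), $\sum\|s_k\|^2\le\Delta/\delta$. It is therefore enough to prove
$$\mu_k\le(1+\delta/\lambda)\|s_k\|+\omega(\|s_k\|/\lambda). \tag{2.4}$$
We have $\|y_k\|\le\omega(\|s_k\|)$. The second term in (2.2) is zero if $p_k=0$, and it is at most $\|d_k\|=\|s_k\|$ if $|\alpha_k|=1$.

In the remaining case, put $v=s_k/\|s_k\|$. The function $t\mapsto f(x_k+tv)-f_k+\delta t^2$ is negative for small $t>0$ and positive at $t=\|s_k\|/\lambda$. Let $t_0$ be its first positive zero. The segment from $x_k$ to $x_k+t_0v$ lies in $\mathcal L$, so the mean value theorem gives $-\delta t_0\le g_k^Tv+\omega(t_0)$. Hence $|p_k|/\|d_k\|\le\delta t_0+\omega(t_0)$, which proves (2.4). $\square$

For the counterexamples we first prescribe the iteration and then interpolate, as in [10, 15, 17]. Whitney's extension theorem is used for this purpose in [15], and directions confined to an acute cone in [10]. The additional difficulty here is that every trial step longer than the prescribed one must be rejected. We use two facts about a nonempty closed set $E\subset\mathbb R^n$; see [18, Chapter VI, Theorems 4 and 2].

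**(W1)** Let $F_0:E\to\mathbb R$ and $G_0:E\to\mathbb R^n$ be bounded. Suppose that, for some $C$ and all $x,\tilde x\in E$,
$$\|G_0(\tilde x)-G_0(x)\|\le C\|\tilde x-x\|,\qquad |F_0(\tilde x)-F_0(x)-G_0(x)^T(\tilde x-x)|\le C\|\tilde x-x\|^2.$$
Then there is a bounded function $F$ on $\mathbb R^n$ with Lipschitz gradient, of class $C^\infty$ off $E$, such that $F=F_0$ and $\nabla F=G_0$ on $E$.

**(W2)** Off $E$ there is a $C^\infty$ function that lies between two positive multiples of $\operatorname{dist}(x,E)$ and whose derivatives of order $j$ are $O(\operatorname{dist}(x,E)^{1-j})$.

Let $H$ be a suitable multiple of the square of the function in (W2), extended by zero on $E$. Then $H\ge\operatorname{dist}(\cdot,E)^2$, the gradient $\nabla H$ is Lipschitz, and both $H$ and $\nabla H$ vanish on $E$.

A positive sequence $\{\rho_k\}_{k\ge2}$ will be called a *step profile* if $\rho_k/2\le\rho_{k+1}\le\rho_k$ and $\sum\rho_k^2<\infty$.

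**Lemma 2.3.** *Let $\{\rho_k\}$ be a step profile and let $\eta=\delta\lambda/50$. Let $\{g_k\}$ and $\{d_k\}$ be sequences in $\mathbb R^2$ with $\{g_k\}$ bounded, $d_1=-g_1$ and $p_k\neq0$ for all $k$. Put $v_k=\operatorname{sign}(p_k)d_k/\|d_k\|$. Suppose that $\|d_1\|<\lambda\rho_2$, that $\|y_k\|=O(\rho_k)$, and that*
$$\|d_i\|\ge\rho_i,\qquad v_i^Tv_j\ge\tfrac12,\qquad |g_j^Tv_i|\le\eta\rho_i\qquad(j\ge i\ge2). \tag{2.5}$$
*Then there are points $x_k$ and a function $f$ on $\mathbb R^2$, bounded below and with globally Lipschitz gradient, such that $\nabla f(x_k)=g_k$ and line search (A) leads from $x_k$ along $d_k$ to $x_{k+1}$. If $\sum\rho_k<\infty$, then $\{x_k\}$ converges and $f$ has bounded level sets. If $\sum\rho_k=\infty$, then $f$ can be taken of class $C^\infty$.*

*Proof.* *Step 1: the points.* For $k\ge2$, let $\ell_k$ be the largest of the numbers $\lambda^m\|d_k\|$, $m\ge0$, that does not exceed $\rho_k$. Then $\lambda\rho_k<\ell_k\le\rho_k$. Put
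$$x_2=0,\qquad x_{k+1}=x_k+\ell_kv_k,\qquad f_k=\delta\sum_{i\ge k}\ell_i^2.$$
By (2.5),
$$\sum_{i=k}^{j-1}\ell_i\le2\|x_j-x_k\|\qquad(j>k\ge2). \tag{2.6}$$
Each $\ell_i$ is at least $\lambda/2$ times either of its neighbors, so $\ell_i\ell_{i+1}\ge\frac\lambda4(\ell_i^2+\ell_{i+1}^2)$. Hence for $j\ge k+2$,
$$\|x_j-x_k\|^2\ge\sum_{i=k}^{j-1}\ell_i^2+\sum_{i=k}^{j-2}\ell_i\ell_{i+1}\ge\Big(1+\frac\lambda4\Big)\sum_{i=k}^{j-1}\ell_i^2. \tag{2.7}$$
Let $E$ be the closure of $\{x_k:k\ge2\}$. If $\sum\rho_k=\infty$, then $\|x_k\|\to\infty$ and $E$ is discrete. Otherwise $E$ has one more point $x_\infty=\lim x_k$, to which we assign $f_\infty=0$ and $g_\infty=\lim g_k$. In that case all estimates extend to $j=\infty$ by passing to the limit.

*Step 2: the function.* Since $\|y_i\|=O(\ell_i)$, (2.6) gives $\|g_j-g_k\|=O(\|x_j-x_k\|)$. Also $g_i^Tv_i=O(\ell_i)$, so that
$$f_j-f_k-g_k^T(x_j-x_k)=\sum_{i=k}^{j-1}\ell_i\big[-\delta\ell_i-g_i^Tv_i+(g_i-g_k)^Tv_i\big]=O(\|x_j-x_k\|^2).$$
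These two bounds imply the same estimate with $j$ and $k$ exchanged. Thus (W1) provides a function $F$ with the values $f_k$ and gradients $g_k$ on $E$. Let $L_0$ be a Lipschitz constant of $\nabla F$, and set
$$f=F+MH,\qquad \kappa=\min\{\lambda,1-\lambda\}/20,\qquad M>(\eta+L_0/2)/\kappa^2.$$
Then $f$ has the same values and gradients on $E$. It is bounded below, and it has bounded level sets if $E$ is bounded.

*Step 3: the line search.* For $k\ge2$, the step of length $\ell_k$ satisfies (2.1) with equality. Each earlier trial point has the form $z=x_k+tv_k$ with $t\ge\ell_k/\lambda>\rho_k$. We must show that $f(z)>f_k-\delta t^2$.

If $\operatorname{dist}(z,E)\ge\kappa t$, then
$$f(z)\ge f_k-\eta t^2-\tfrac12L_0t^2+M\kappa^2t^2>f_k.$$

Otherwise, let $x_j$ be a point of $E$ nearest to $z$, so that $\|z-x_j\|<\kappa t$. For $j\le k$ we would have $v_k^T(z-x_j)\ge t$, and for $j=k+1$ we would have $\|z-x_j\|\ge(1-\lambda)t$. Hence $j\ge k+2$. As $\|x_j-x_k\|\le(1+\kappa)t$, (2.7) gives
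$$f_k-f_j\le\frac{\delta(1+\kappa)^2t^2}{1+\lambda/4}\le\delta\Big(1-\frac\lambda{10}\Big)t^2.$$
Moreover $z-x_j=tv_k-\sum_{i=k}^{j-1}\ell_iv_i$, so (2.5) and (2.6) give
$$|g_j^T(z-x_j)|\le\eta\rho_k\big(t+2(1+\kappa)t\big)\le4\eta t^2.$$
Since $M\ge L_0/2$ and $4\eta<\delta\lambda/10$, we obtain
$$f(z)\ge f_j+g_j^T(z-x_j)>f_k-\delta t^2.$$

*Step 4: smoothness.* Let $\chi\ge0$ be a $C^\infty$ function supported in the open unit disc and equal to $1$ near the origin. Suppose that $\sum\rho_k=\infty$.

The rejected trial points of the iterations $i\ge k$ are at distance at least $\ell_k$ from $x_k$, and those of the earlier iterations are finite in number. So there are disjoint discs, with centers $x_k$ and radii $\varrho_k\le1$, that contain no rejected trial point except possibly their centers. For each $k\ge2$, add to $f$ the function
$$\chi\big((x-x_k)/\varrho_k\big)\big[f_k+g_k^T(x-x_k)-f(x)\big].$$
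On the disc, the bracket is $O(\varrho_k^2)$ and its gradient is $O(\varrho_k)$. These corrections are therefore uniformly bounded and have uniformly Lipschitz gradients. The new $f$ is affine near each $x_k$, so it is $C^\infty$. Its values at all trial points and its gradients on $E$ are unchanged.

*Step 5: the first point.* Put $x_1=x_2-d_1$. Since $0<\|d_1\|<\ell_2$, (2.7) shows that $x_1\notin E$. Choose $\varrho<\operatorname{dist}(x_1,E)$ and add to $f$ the function
$$\chi\big((x-x_1)/\varrho\big)\big[M'+(g_1-\nabla f(x_1))^T(x-x_1)\big].$$
For large $M'$ this function is nonnegative, so rejected points remain rejected. The gradient at $x_1$ becomes $g_1$, and for large $M'$ the unit step from $x_1$ is accepted. $\square$

## 3. Main Results

We begin with the methods that converge. Dividing the recursion for $\|d_k\|^2$ by a weight is a familiar device [2, 8, 14]. In the form below it requires neither descent nor a lower bound on $\|d_k\|$.

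**Lemma 3.1.** *Let Assumption 2.1 hold, and consider (1.2)–(1.3) with line search (A). Suppose that $\inf\|g_k\|>0$ and that, for all large $k$, there are numbers $\psi_k>0$ with $|\beta_k|\le\psi_k/\psi_{k-1}$. Then $\|d_k\|/\psi_k$ is bounded and $\sum\|g_k\|^2/\psi_k^2<\infty$.*

*Proof.* Put $\nu_k=\mu_k/\|g_k\|$. By (2.2) and (2.3),
$$|p_k|\le\nu_k\|g_k\|(\|g_k\|+\|d_k\|),\qquad\sum\nu_k^2<\infty. \tag{3.1}$$
For large $k$ we have $\nu_k\le1/8$, and hence $2p_k\le\frac12\|g_k\|^2+4\nu_k^2\|d_k\|^2$. Squaring $d_k+g_k=\beta_kd_{k-1}$ gives
$$\|d_k\|^2=\beta_k^2\|d_{k-1}\|^2+2p_k-\|g_k\|^2.$$
With $T_k=\|d_k\|^2/\psi_k^2$, it follows that for large $k$,
$$(1-4\nu_k^2)T_k+\frac{\|g_k\|^2}{2\psi_k^2}\le T_{k-1}. \tag{3.2}$$
The product of the factors $1-4\nu_k^2$ over these $k$ is positive, so $T_k$ is bounded. Summing (3.2) then gives the second assertion. $\square$

**Theorem 3.2.** *Let Assumption 2.1 hold, and consider (1.2)–(1.4) with line search (A). If $a=0$ and $b=c$, or if $(a,b,c)=(2,0,0)$, then (1.5) holds.*

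*Proof.* Suppose that $\inf\|g_k\|>0$.

If $(a,b,c)=(2,0,0)$, then $\beta_k=-1+\|y_{k-1}\|^2/\|g_{k-1}\|^2$, so $|\beta_k|\le1$ for large $k$. Lemma 3.1 with $\psi_k=1$ gives $\sum\|g_k\|^2<\infty$, a contradiction.

Now let $a=0$ and $b=c$, and put $\phi_k=(1-b)\|g_k\|^2+bp_k$. Whenever the denominator in (1.4) vanishes, we have $d_k=-g_k$ and hence $\mu_k\ge\|g_k\|$. This can happen only finitely often. Let $k_0$ be the last such index, or $k_0=1$ if there is none. Then $\phi_{k_0}=\|g_{k_0}\|^2\ne0$. For $k>k_0$ we have $\beta_k\ne0$ and, as in [8],
$$\beta_k\phi_{k-1}=\|g_k\|^2-b\beta_kg_k^Td_{k-1}=\|g_k\|^2-b(\|g_k\|^2-p_k)=\phi_k.$$
So Lemma 3.1 applies with $\psi_k=|\phi_k|>0$. The definition of $\phi_k$ and (3.1) give
$$\frac1{\|g_k\|}\le(|1-b|+|b|\nu_k)\frac{\|g_k\|}{\psi_k}+|b|\nu_k\frac{\|d_k\|}{\psi_k}.$$
The right-hand side is square summable, so $\sum\|g_k\|^{-2}<\infty$. On the other hand, as in [2], the Cauchy inequality gives $\|g_k\|\le\|g_1\|+\sum_{i<k}\mu_i=O(\sqrt k)$, so this series diverges. This contradiction proves (1.5). $\square$

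The next theorem concerns any method for which
$$|\beta_k|\le\frac{\|g_k\|}{\|g_{k-1}\|}\Big(\tau+\frac{\|y_{k-1}\|}{\|g_{k-1}\|}\Big),\qquad0\le\tau<1. \tag{3.3}$$
Since $g_k-ag_{k-1}=(1-a)g_{k-1}+y_{k-1}$, this holds with $\tau=|1-a|$ when $b=c=0$ and $0<a<2$. Condition (3.3) is a quantitative relative of Property (∗) of Gilbert and Nocedal [11]. The idea of combining two consecutive iterations to dispense with sufficient descent comes from [4].

**Theorem 3.3.** *Let Assumption 2.1(i) hold, and consider (1.2)–(1.3) with line search (A), where $\beta_k$ satisfies (3.3). If $g$ is uniformly continuous on $\mathcal L$, then (1.5) holds. If Assumption 2.1(ii) holds, then for every $N\ge1$,*
$$\min_{k\le N}\|g_k\|\le\frac{4K}{1-\tau}\sqrt{\frac{\Delta}{\delta N}}, \tag{3.4}$$
*and the left-hand side is $o(N^{-1/2})$. When $\tau=0$, as for the PRP method, these two estimates hold even for the geometric mean of $\|g_1\|,\dots,\|g_N\|$.*

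*Proof.* Define
$$Q_1=1,\qquad Q_k=1+\Big(\tau+\frac{\|y_{k-1}\|}{\|g_{k-1}\|}\Big)Q_{k-1}.$$
By (3.3) and induction, $\|d_k\|\le Q_k\|g_k\|$. Hence (2.2) gives $|p_k|\le\mu_kQ_k\|g_k\|$ and
$$|g_k^Td_{k-1}|\le|p_{k-1}|+\|y_{k-1}\|\|d_{k-1}\|\le2\mu_{k-1}Q_{k-1}\|g_{k-1}\|.$$
Insert these bounds and (3.3) in the identity $\|g_k\|^2=p_k+\beta_kg_k^Td_{k-1}$. We obtain
$$\|g_k\|\le Q_k(\mu_k+2\mu_{k-1}),$$
which also holds for $k=1$ if we set $\mu_0=0$. Consequently
$$\frac{Q_{k+1}}{Q_k}=\frac1{Q_k}+\tau+\frac{\|y_k\|}{\|g_k\|}\le\tau+\frac{2(\mu_k+\mu_{k-1})}{\|g_k\|}.$$
Since $Q_{N+1}\ge1$, multiplying over $k\le N$ yields
$$\prod_{k=1}^N\Big(\tau+\frac{2(\mu_k+\mu_{k-1})}{\|g_k\|}\Big)\ge1. \tag{3.5}$$
By the inequality of arithmetic and geometric means,
$$\min_{k\le N}\|g_k\|\le\frac{4}{(1-\tau)N}\sum_{k=1}^N\mu_k. \tag{3.6}$$
If $\tau=0$, (3.5) reads $\prod\|g_k\|\le\prod2(\mu_k+\mu_{k-1})$, so the right-hand side of (3.6) also bounds the geometric mean.

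If $g$ is uniformly continuous, then $\mu_k\to0$ and (3.6) gives (1.5). In the Lipschitz case, (2.3) and the Cauchy inequality give (3.4). Finally, $\sum_{k\le N}\mu_k=o(\sqrt N)$ because $\{\mu_k\}$ is square summable. $\square$

We turn to the methods that fail. As in the CD example of [5], the cause is exponential growth of $\|d_k\|$. The next lemma reduces the construction of an example to the choice of two scalar sequences.

Given nonzero numbers $\gamma_k$ and $r_k$ ($k\ge2$), define
$$B_k=1-b(1-r_k)\quad(k\ge2),\qquad \zeta_k=1-a\frac{\gamma_{k-1}}{\gamma_k},\quad A_k=\zeta_k-c(1-r_k)\quad(k\ge3),$$
$$\Theta_2=1,\qquad\Theta_k=\Theta_{k-1}A_k/B_{k-1}\quad(k\ge3).$$

**Lemma 3.4.** *Let $\{\gamma_k\}$ and $\{r_k\}$ be bounded, with $\gamma_2=1$ and $c(1-r_2)\ne1$. Suppose that all $\zeta_k$, $A_k$, $B_k$ are nonzero and that all $r_k\Theta_k$ have the same sign. Suppose also that, for some $q\in(0,1)$ and some step profile $\{\rho_k\}$,*
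$$\frac1{\gamma_k^2\Theta_k}=O(q^k),\qquad q^k+|\gamma_{k+1}-\gamma_k|=O(\rho_k). \tag{3.7}$$
*Then there are a function $f$ on $\mathbb R^2$, with the properties stated in Lemma 2.3, and a point $x_1$ for which the method (1.2)–(1.4) with line search (A) meets no zero denominator and gives*
$$\|g_k\|\ge|\gamma_k|/2,\qquad p_k=r_k\|g_k\|^2\qquad(k\ge2).$$

*Proof.* We construct sequences that obey (1.3)–(1.4) and satisfy the hypotheses of Lemma 2.3. They depend on a small number $\varepsilon>0$. All implied constants are independent of $\varepsilon$ and of the indices.

*Step 1: the first iteration.* Since $c(1-r_2)\ne1$, the implicit function theorem gives a solution $w=O(\varepsilon^2)$ of
$$wA=(1-r_2)\varepsilon^2,\qquad\text{where }A=1-c(1-r_2)+aw.$$
Take a unit vector $g_2$, and choose $g_1$ with $\|g_1\|=\varepsilon$ and $g_2^Tg_1=-w$. With $d_1=-g_1$, formula (1.4) for $k=2$ has numerator $1+aw$ and denominator
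$$\varepsilon^2+cw=\varepsilon^2(1+aw)/A\ne0.$$
Hence $\beta_2=A/\varepsilon^2$ and $p_2=1-\beta_2w=r_2$. Moreover $\Lambda:=\|d_2\|\ge|A|/\varepsilon-1$, so $\Lambda\to\infty$ as $\varepsilon\to0$.

*Step 2: normalized vectors.* Put $e_k=1/(\gamma_k\Theta_k)$, which is $O(q^k)$. Starting from $h_2=g_2$ and $u_2=d_2$, we construct vectors such that, for $k\ge3$,
$$h_k^Th_{k-1}=\|h_k\|^2,\qquad h_k^Tu_{k-1}=(1-r_k)e_k,\qquad u_k=u_{k-1}-\frac{e_kh_k}{\|h_k\|^2}, \tag{3.8}$$
$$\|h_k-h_{k-1}\|=O(q^k/\Lambda),\qquad\|u_k-u_{k-1}\|=O(q^k). \tag{3.9}$$
Note that (3.8) implies $h_k^Tu_k=-r_ke_k$, and that this relation also holds for $k=2$.

Suppose inductively that $\|h_{k-1}-h_2\|\le1/2$ and $\|u_{k-1}-u_2\|\le\Lambda/2$. Write $h_k=(h_{k-1}+\tilde h)/2$. The first two equations of (3.8) become
$$\|\tilde h\|=\|h_{k-1}\|,\qquad\tilde h^Tu_{k-1}=2(1-r_k)e_k+r_{k-1}e_{k-1}.$$
The component of $h_{k-1}$ along $u_{k-1}$, and the component required of $\tilde h$, are both $O(q^k/\Lambda)$. For large $\Lambda$ they are at most $1/4\le\|h_{k-1}\|/2$ in modulus. Hence $\tilde h$ exists, and we take it on the same side of the line $\mathbb Ru_{k-1}$ as $h_{k-1}$.

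The function $t\mapsto\sqrt{R^2-t^2}$ has Lipschitz constant at most $1$ on $|t|\le R/2$. This gives the first bound in (3.9), and summation gives $\|h_k-h_2\|\le1/2$ for large $\Lambda$. The second bound in (3.9) follows, and summation gives $\|u_k-u_2\|\le\Lambda/2$ for large $\Lambda$. The induction is complete.

*Step 3: the recursion.* For $k\ge2$ put
$$g_k=\gamma_kh_k,\qquad d_k=\|g_k\|^2\Theta_ku_k.$$
This agrees with Step 1 for $k=2$, and it gives $\|g_k\|\ge|\gamma_k|/2$ and $p_k=r_k\|g_k\|^2$. For $k\ge3$, the three equations of (3.8) give, in turn,
$$g_k^Tg_{k-1}=\frac{\gamma_{k-1}}{\gamma_k}\|g_k\|^2,\qquad g_k^Td_{k-1}=(1-r_k)\frac{B_{k-1}}{A_k}\|g_{k-1}\|^2,$$
$$d_k=-g_k+\frac{A_k\|g_k\|^2}{B_{k-1}\|g_{k-1}\|^2}\,d_{k-1}. \tag{3.10}$$
Thus the numerator in (1.4) is $\zeta_k\|g_k\|^2$, and the denominator is
$$B_{k-1}\|g_{k-1}\|^2\Big(1+\frac{c(1-r_k)}{A_k}\Big)=\frac{\zeta_kB_{k-1}}{A_k}\|g_{k-1}\|^2\ne0.$$
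Their quotient is the coefficient in (3.10). So (1.3)–(1.4) hold.

*Step 4: the hypotheses of Lemma 2.3.* We have $v_k=\operatorname{sign}(r_k\Theta_k)u_k/\|u_k\|$, and the sign does not depend on $k$. By (3.9), for $j\ge i\ge2$,
$$\|v_j-v_i\|=O(q^i/\Lambda),\qquad|g_j^Tv_j|=\frac{|\gamma_jr_je_j|}{\|u_j\|}=O(q^j/\Lambda).$$
Since $\{g_k\}$ is bounded, $|g_j^Tv_i|=O(q^i/\Lambda)=O(\rho_i/\Lambda)$. Also $\|d_k\|\ge\gamma_k^2|\Theta_k|\Lambda/8$, and $\gamma_k^2|\Theta_k|$ is bounded away from zero. Hence (2.5) and $\|d_1\|=\varepsilon<\lambda\rho_2$ hold for small $\varepsilon$. Finally,
$$y_k=(\gamma_{k+1}-\gamma_k)h_{k+1}+\gamma_k(h_{k+1}-h_k)=O(\rho_k).$$
Lemma 2.3 now provides $f$ and $x_1$. By induction, the method reproduces the constructed sequences. $\square$

We can now prove the classification.

**Theorem 3.5.** *Let $n\ge2$, $\lambda\in(0,1)$, $\delta>0$ and $(a,b,c)\in\mathbb R^3$. The method (1.2)–(1.4) with line search (A) converges for all $f$ and $x_1$ satisfying Assumption 2.1 if and only if (1.6) holds.*

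*If (1.6) fails, there are a function $f$, bounded below and with globally Lipschitz gradient, and a starting point for which no denominator vanishes and $\|g_k\|\ge1/2$ for all $k\ge2$. One may require in addition either of the following:*

*(i) $f$ has bounded level sets, and $\{x_k\}$ converges to a nonstationary point;*

*(ii) $f$ is of class $C^\infty$.*

*Proof.* Sufficiency follows from Theorems 3.2 and 3.3. For necessity we may take $n=2$, since the squares of any further variables can be added to $f$ and those variables started at zero.

Suppose that (1.6) fails. For a small $\sigma>0$, put
$$\sigma_k=\sigma2^{-k},\qquad\gamma_2=1,\qquad\gamma_k=\gamma_{k-1}/(1-\sigma_k).$$
Then $\gamma_k\ge1$ is bounded and $\gamma_{k+1}-\gamma_k=O(2^{-k})$. Also $\zeta_k=1-a+a\sigma_k$, which is nonzero for all $k$ if $\sigma$ is small. We choose $r_k$ so that $|\Theta_k|\ge q^{2-k}$ for some $q\in[1/2,1)$. There are three cases.

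*Case 1: $b=c=0$ and $|1-a|>1$.* Here $B_k=1$ and $A_k=\zeta_k$, whatever the $r_k$ are. For small $\sigma$ there is a $q\in[1/2,1)$ with $|\zeta_k|\ge1/q$ for all $k$. Take $r_k=\operatorname{sign}\Theta_k$.

*Case 2: $b=0$ and $c\ne0$.* Again $B_k=1$. Take $r_k=r$, where $cr$ is so large that $c(1-r)\ne1$ and $A_k=\zeta_k-c+cr\ge2$ for all $k$. Then $\Theta_k\ge2^{k-2}$.

*Case 3: $b\ne0$ and $(a,b-c)\ne(0,0)$.* Put
$$R_k=\zeta_k-c/b=(1-a-c/b)+a\sigma_k.$$
The numbers $1-a-c/b$ and $a$ are not both zero. Hence, for small $\sigma$, the $R_k$ are nonzero and $1/2\le R_{k+1}/R_k\le2$. For a small $\xi>0$, take
$$r_k=(b-1+\xi R_{k+1})/b.$$
Then $B_k=\xi R_{k+1}$ and $A_k=R_k+(c/b)\xi R_{k+1}$, so that for small $\xi$,
$$\frac{A_k}{B_{k-1}}=\frac1\xi+\frac cb\,\frac{R_{k+1}}{R_k}\ge2.$$
Thus $\Theta_k\ge2^{k-2}$. For small $\xi$ the $r_k$ are nonzero and of one sign, both when $b\ne1$ and when $b=1$. Finally, $c(1-r_2)=c(1-\xi R_3)/b$ equals $1$ for at most one value of $\xi$, which we avoid.

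In each case Lemma 3.4 applies. The profile $\rho_k=q^k$ gives (i), and the profile $\rho_k=1/k$ gives (ii). $\square$

The same lemma shows the limits of Theorem 3.3.

**Theorem 3.6.** *Let $n=2$, $\lambda\in(0,1)$, $\delta>0$ and $b=c=0$. For each of the following statements there are a $C^\infty$ function, bounded below and with globally Lipschitz gradient, and a starting point for which it holds under line search (A).*

*(i) For a given $a\in(0,2)$, there is a $C>0$ such that $\|g_k\|\ge C/(\sqrt k\log k)$ for all $k\ge2$.*

*(ii) For the PRP method, $\limsup\|g_k\|\ge1/2$.*

*Proof.* Here $B_k=1$ and $A_k=\zeta_k$. In both parts we take $r_k=\operatorname{sign}\Theta_k$ and a step profile with $\sum\rho_k=\infty$.

(i) Take $\rho_k=1/(\sqrt k\log k)$ and $\gamma_k=(-1)^k\rho_k/\rho_2$. Then $\zeta_k\ge1+a$. So (3.7) holds for any $q\in(1/(1+a),1)$, and Lemma 3.4 applies.

(ii) Take $\rho_k=k^{-2/3}$, and put $\gamma_k=(-1)^k$ for $2\le k<8$. On the block $8^i\le k<8^{i+1}$, $i\ge1$, let $4^i\gamma_k$ run through the values
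$$1,\,2,\,\dots,\,4^i,\,4^i-1,\,\dots,\,2,\,1,\,-1,\,1,\,-1,\,\dots$$
On this block, $\rho_k\le4^{-i}\le|\gamma_k|\le1$ and $4^{-i}\le|\gamma_k-\gamma_{k-1}|\le5\cdot4^{-i}\le20\rho_k$.

For the PRP method, $\zeta_k=(\gamma_k-\gamma_{k-1})/\gamma_k$. This equals $2$ except at the first $2\cdot4^i-1$ indices of the block, where $|\zeta_k|\ge4^{-i}$. Therefore
$$\log|\Theta_k|\ge k\log2-O(k^{2/3}\log k),$$
and (3.7) holds with $q=2/3$. Since $\gamma_k=1$ infinitely often, Lemma 3.4 gives the result. $\square$

## 4. Discussion

Under Assumption 2.1, line search (A) guarantees convergence for three of the six classical methods, namely FR, PRP and DY, and for no choice of $\lambda$ and $\delta$ does it guarantee convergence for HS, CD or LS. Within the parameter range of [7], the convergent methods are exactly those on the segments joining FR to PRP and FR to DY. In the examples for the CD and LS methods we have $r_k>0$, so every direction is a descent direction. In the example for the HS method we have $r_k<0$, so it uses the negative stepsizes that line search (A) allows.

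Several questions remain. The bound (3.4) counts iterations, and hence gradient evaluations, but not the function evaluations spent in backtracking. We have given no rate for the methods of Theorem 3.2. The counterexamples are nonconvex, so the classification may be different for convex functions. We also do not know whether properties (i) and (ii) of Theorem 3.5 can always be achieved by a single function.
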